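# The Price of Unbiasedness for Locally Private Network Assortativity

Claude

*Autonomous unpublished manuscript*

## Abstract

Newman's assortativity coefficient $r$ is a ratio of two graph statistics. Ma, Ouyang and Hu gave unbiased locally private estimators of its numerator and left unbiased estimation of the ratio open. We ask what an exactly unbiased estimate of $r$ costs, and find a phase transition. It is governed by the *irregularity* $\iota$, which measures how far the average neighbor list is from those of a network on which $r$ is undefined.

Consider $\varepsilon$-edge local differential privacy with small $\varepsilon$, and large $n$-node networks whose maximum degree is $O(\iota)$. Write $\varepsilon\iota=\alpha\ln(1/\varepsilon)$. If $\alpha<2$, every unbiased protocol, with any number of rounds, has mean squared error (MSE) at least $\varepsilon^{-(2-\alpha-o(1))n}$ on some relabelling of every such network. We give a two-round unbiased algorithm that attains this exponent for each fixed $\alpha\in(0,2)$ and has MSE $O(1/n)$ for $\alpha>2$. We also prove an explicit exponential lower bound for sparse networks, which holds even if each user sees her entire connected component.

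## 1 Introduction

The assortativity coefficient $r\in[-1,1]$ is the correlation between the degrees at the two ends of a random edge [1]. It is a standard summary of mixing in social networks, where the edges are often confidential. Ma, Ouyang and Hu [2] began the study of its estimation under local differential privacy (LDP). They emphasize unbiasedness, which lets errors average out when many releases are pooled. Their estimators are unbiased for the numerator of $r$. For the ratio they use an approximation and record the exact problem as unresolved.

Existence is not the obstacle. After randomized response, any function of the adjacency matrix has an unbiased estimator, obtained by substituting debiased bits into its multilinear expansion. The difficulty is the variance. We therefore ask: *on which networks can a locally private estimate of $r$ be both exactly unbiased and accurate?*

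Our contributions are as follows.

- We prove that every unbiased protocol has exponentially large MSE on every sufficiently sparse network. Neither interaction nor extended local views avoid this (Theorem 4.1). In contrast, a trusted curator can release $r+\mathrm{Lap}(2/\varepsilon)$, which is unbiased with variance $8/\varepsilon^2$.
- We introduce the irregularity $\iota$ and prove a lower bound of roughly $\exp(n[2\ln(1/\varepsilon)-\varepsilon\iota])$ for each network, up to relabelling (Theorem 4.2).
- We design a two-round algorithm $\mathbf{Ratio_r}$ that is unbiased whenever $r$ is defined and does not need to know the number of edges (Theorems 4.3–4.5).
- We deduce a sharp threshold at $\varepsilon\iota=2\ln(1/\varepsilon)$, together with the exact exponent below it (Theorem 4.6).

For example, suppose half of the nodes have degree $d$ and half have degree $2d$. However they are wired, the best achievable MSE drops from exponential in $n$ to $O(1/n)$ at $d=(4+o(1))\varepsilon^{-1}\ln(1/\varepsilon)$.

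Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the results, and Section 5 evaluates one bound on public datasets. Sections 6 and 7 discuss limitations and conclude. The longer proofs are in the Supplementary Material.

## 2 Related Work

### 2.1 Private graph statistics

Edge LDP was introduced by Qin et al. [3], and decentralized differential privacy (DDP) with extended views by Sun et al. [4]. Eden et al. [5] proved lower bounds for triangle counting. Hu et al. [6] gave multi-round algorithms for acyclic patterns, and Chen and Peng [7] obtained nearly optimal interactive bounds for all fixed patterns. Such counts are polynomials of fixed degree in the adjacency matrix, as are the numerator and denominator of $r$. These results do not address the bias of a quotient. Rutter et al. [8] study private connectedness indices based on node attributes.

### 2.2 Unbiased private estimation

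Hillebrand et al. [9] debias polynomials under Laplace noise, and Calmon et al. [10] treat more general univariate functions. The closest work is that of Hillebrand, Imola, Pagh and Sejer [11], who debias general multivariate functions under discrete Laplace noise. We use their operator as one component. Du et al. [12] compose debiasing operators and point to the resulting variance as a topic for further study.

Those works postprocess a given mechanism, whereas our lower bounds cover all local protocols. Kamath et al. [13] prove a bias–accuracy–privacy tradeoff for means of unbounded distributions in the central model. Our target is bounded, and the obstruction comes from locality. We know of no earlier exponential lower bound or threshold for unbiased locally private ratios.

## 3 Preliminary

### 3.1 Notations

A network $G=(V,E)$ is a simple graph on $V=\{1,\dots,n\}$ with $M$ edges. User $i$ holds her neighbor list $N_i\subseteq V\setminus\{i\}$, of size $d_i$. The maximum and average degrees are $d_{\max}$ and $d_{avg}$. Throughout,
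$$\ell=\ln(1/\varepsilon),\qquad \sigma_\varepsilon^2=\frac{e^\varepsilon}{(e^\varepsilon-1)^2}\le\frac1{\varepsilon^2}.$$

### 3.2 Assortativity Coefficient

Put $p_s=\sum_i d_i^s$ and $Z=\sum_{ij\in E}d_id_j$. Then
$$r=\frac XQ,\qquad X=2p_1Z-p_2^2,\qquad Q=p_1p_3-p_2^2=\sum_{i<j}d_id_j(d_i-d_j)^2. \tag{1}$$
We call $G$ *admissible* if $Q>0$. This fails exactly when all non-isolated nodes have the same degree.

For $S\subseteq V$, a real $k\ge0$ and a list $B$, define
$$c_i(B;S,k)=\begin{cases}|B\setminus S|+\big||B\cap S|-k\big|,& i\in S,\\ |B|,& i\notin S.\end{cases}$$
For integer $k<|S|$, this counts the entries user $i$ must change to obtain a list of the kind she would hold in a $k$-regular network on $S$. It changes by at most 1 when one entry of $B$ changes.

**Definition 3.1.** The *irregularity* of $G$ is $\iota=\frac1n\min_{S,k}\sum_i c_i(N_i;S,k)$.

Taking $S=\emptyset$ gives $\iota\le d_{avg}$. The degrees determine $\iota$ up to a factor of 3.

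**Lemma 3.2.** *Let $\iota_0=\frac1n\min_{k\ge0}\sum_i\min\{d_i,|d_i-k|\}$. Then $\iota_0\le\iota\le3\iota_0$.*

*Proof.* We always have $c_i\ge\min\{d_i,|d_i-k|\}$. For the upper bound, take $S=\{i:d_i>k/2\}$. For $i\in S$ we have $c_i\le|d_i-k|+2|N_i\setminus S|$, and $\sum_{i\in S}|N_i\setminus S|\le\sum_{i\notin S}d_i$. ∎

In the example of Section 1, $\iota_0=d/2$, and the choice $S=V$, $k=d$ shows that $\iota=d/2$.

The next identity drives both sides of the threshold. For $z=(z_0,z_1)\in\mathbb C^2$ and $y\ge0$, let
$$\psi_z(y)=y\,|z_0+z_1y|^2,\qquad \phi_z(y)=e^{-\psi_z(y)}.$$
Let $\nu$ be Lebesgue measure on $\mathbb C^2$ divided by $\pi^2$. We have $\sum_i\psi_z(d_i)=z^*\mathbf Pz$, where $\mathbf P=\begin{pmatrix}p_1&p_2\\p_2&p_3\end{pmatrix}$ has determinant $Q$. For admissible $G$, the classical Gaussian integral therefore gives
$$\frac1Q=\int_{\mathbb C^2}\prod_{i=1}^n\phi_z(d_i)\,\nu(dz). \tag{2}$$

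### 3.3 Differential Privacy

A protocol runs for finitely many rounds. In each round the collector broadcasts a message, and each user replies using her input, her own independent coins and the messages so far. The transcript $\tau$ includes the collector's coins, and the estimate $\hat r$ is a function of $\tau$.

The protocol provides **$\varepsilon$-edge LDP** if user $i$'s input is $N_i$ and, for any fixed incoming messages, changing one entry of $N_i$ changes the joint law of her replies by a factor of at most $e^\varepsilon$. Each party produces its own part of the transcript. Hence the density of $\tau$, relative to its law on the empty graph, factorizes:
$$\Lambda_G(\tau)=\prod_i q_i(\tau,N_i),\qquad \left|\ln\frac{q_i(\tau,B)}{q_i(\tau,B')}\right|\le\varepsilon|B\triangle B'|. \tag{3}$$

The protocol provides **$\varepsilon$-edge DDP** if changing one edge of $G$ changes the law of $\tau$ by a factor of at most $e^\varepsilon$. Here we let each user see her whole connected component, which includes the 2-hop views of [2, 4]. By (3), $\varepsilon$-edge LDP implies $2\varepsilon$-edge DDP.

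We use the following debiasing tool. Fix $\varepsilon_0>0$ and put $a=e^{-\varepsilon_0}$. Discrete Laplace noise $L$ has $\Pr(L=j)\propto a^{|j|}$ on $\mathbb Z$. For bounded $f$ on $\{0,1,2,\dots\}$, set
$$\mathcal Uf(y)=\begin{cases}f(y)-\frac{a}{(1-a)^2}\,[f(y+1)-2f(y)+f(y-1)],&y\ge1,\\[2pt] f(0)-\frac a{1-a}\,[f(1)-f(0)],&y=0.\end{cases}$$

**Lemma 3.3** (after [11]). *For every integer $d\ge0$, $\mathbb E\,\mathcal Uf(\max\{d+L,0\})=f(d)$.*

*Proof.* Extend $f$ by $f(y)=f(0)$ for $y<0$. The first formula, evaluated at $d+L\in\mathbb Z$, is unbiased because $(1+a^2)\Pr(L=j)-a\Pr(L=j-1)-a\Pr(L=j+1)=(1-a)^2\mathbf 1\{j=0\}$. Given $d+L\le0$, the value 0 has probability $1-a$. Averaging over this event yields the second formula. ∎

### 3.4 Utility Metrics

A protocol is *unbiased* if $\mathbb E_G\hat r=r(G)$ for every admissible $G$ on $V$. We measure accuracy by $\mathrm{MSE}(G)=\mathbb E_G(\hat r-r(G))^2$.

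## 4 Limits and Schemes

Table 1 summarizes the bounds, omitting lower-order terms in the exponents.

**Table 1: MSE of unbiased estimators of $r$.**

| | Privacy | Rounds | MSE |
|---|---|---|---|
| Theorem 4.1 | $\varepsilon$-DDP | any | at least $\exp\big(\frac n2[\ln(1+\sigma_\varepsilon^2)-\varepsilon d_{avg}]\big)$ |
| Theorem 4.2 | $\varepsilon$-LDP | any | at least $\exp(n[2\ell-\varepsilon\iota])-1$ |
| $\mathbf{Ratio_r}$, for $d_{\max}=O(\iota)$ | $\varepsilon$-LDP | 2 | at most $\exp(n[2\ell-\varepsilon\iota])+O\big(\frac1{\varepsilon^2\iota^2n}\big)$ |

### 4.1 Lower Bound for Extended Local Views

**Theorem 4.1.** *Let $\varepsilon>0$ and $n\ge6$, and consider an $\varepsilon$-edge DDP protocol.*

*(a) If it is unbiased, then for every admissible $G$, with $m=\lfloor n/2\rfloor-2$,*
$$\mathrm{MSE}(G)\ge e^{-\varepsilon(M+3)}\,\frac{(1+\sigma_\varepsilon^2)^m-1}{(m+1)^2}.$$

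*(b) Let $n=6b$. Suppose only that it is unbiased on networks consisting of $b$ four-node paths, isolated edges and isolated nodes. Then its MSE on one of them is at least $(\sigma_\varepsilon^2/16)^b$.*

The bound in (b) is exponential for $\varepsilon\le0.2$. On that family, the normalized denominator $Q/p_1^2$ is at least $2/9$. Thus a promise that the denominator is bounded away from zero does not by itself remove the cost.

### 4.2 Sharp Lower Bound under Edge LDP

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\le1/10$, $D\ge1$ and $n\ge n_0(\varepsilon,D)$. For every unbiased $\varepsilon$-edge LDP protocol and every admissible $G$ with $d_{\max}\le D$, some relabelling $G'$ of $G$ satisfies*
$$\mathrm{MSE}(G')\ge\exp\Big(n\big[2\ell-\varepsilon\iota-C\sqrt\ell-4\varepsilon^2D\big]\Big)-1.$$

If the protocol treats node names symmetrically, the bound holds for $G$ itself.

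The proof takes a high-order finite difference near a regular network. By (2), this difference of $1/Q$ is the integral of a nonnegative function and cannot be very small. By (3), the same difference of the transcript density carries a factor of about $\varepsilon$ for almost every user. An unbiased estimator must therefore have magnitude about $\varepsilon^{-n}$. Passing from the regular network to $G$ costs a factor of about $e^{-\varepsilon\iota n}$ in probability.

### 4.3 Two-Round LDP Algorithm for the Assortativity Coefficient

The algorithm takes $\varepsilon\in(0,1]$ and tuning parameters $\gamma\in(0,1/10]$, $K\ge1$ and $D\in[1,n]$. The tuning affects only its accuracy. Put
$$\varepsilon_0=\gamma\varepsilon,\quad \varepsilon_1=(1-6\gamma)\varepsilon,\quad A=(45K/\gamma)^2,\quad \lambda(z)=|z_0|^2+D^2|z_1|^2.$$

We estimate $X$ and $1/Q$ independently and multiply. The estimate of $X$ follows known methods: neighbor sums of noisy degrees [2, 6], ordering by noisy degree [14], and polynomial debiasing [9]. The new part is the estimate of $1/Q$.

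**Splitting the integral.** Partition $\mathbb C^2$ into
$$\Omega_1=\{\lambda\le A\varepsilon\},\qquad \Omega_2=\{A\varepsilon<\lambda\le A\varepsilon+n^9\},\qquad \Omega_3=\{\lambda>A\varepsilon+n^9\}.$$
For a vector $\mathbf d$ of nonnegative integers, let $I_j(\mathbf d)$ be the integral in (2) restricted to $\Omega_j$. The one exception is that we set $I_3(\mathbf d)=0$ unless $Q>0$ and $p_3\le n^4$. Then $I_1$ and $I_3$ are bounded, and $1/Q=I_1+I_2+I_3$ on admissible networks.

The function $I_1$ is smooth and $I_3$ is tiny, so Lemma 3.3 handles both. On $\Omega_2$ the factors $\phi_z$ have narrow peaks, and we use a different randomizer.

**A randomizer for peaked functions.** Let $f\ge0$ be a public function of a list, and define
$$\bar f(N)=\max_B f(B)^2e^{-\varepsilon_1|N\triangle B|}.$$
A user with list $N$ draws $Y=\ln\bar f(N)+\mathrm{Lap}(1-\gamma)$ and reports
$$\mathcal R_f(N)=2f(N)\,\mathbf 1\{Y\ge\ln\bar f(N)\}+\mathrm{Lap}\big(2e^{Y/2}/\varepsilon_0\big).$$
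If $f\equiv0$, she reports 0. This combines smooth upper bounds [15] with a privately chosen noise scale [4]. The indicator and the factor 2 preserve both pure privacy and unbiasedness. The indicator has probability $1/2$, and $\mathbb Ee^{Y}=\bar f(N)/(1-(1-\gamma)^2)\le\bar f(N)/\gamma$. Hence
$$\mathbb E\,\mathcal R_f(N)=f(N),\qquad \mathbb E\,\mathcal R_f(N)^2\le\frac{10}{\gamma^3\varepsilon^2}\,\bar f(N). \tag{4}$$

Let $\mu=\mu(z)$ be the least minimizer of $|z_0+z_1y|$ over $y\in[0,4D]$. Given $z$ and $S\subseteq V$, user $i$ uses
$$f_i(B)=\begin{cases}\phi_z(|B|)\,\mathbf 1\{|B|>\mu/2\}\,e^{-\varepsilon|B\setminus S|},&i\in S,\\ \phi_z(|B|)\,\mathbf 1\{|B|\le\mu/2\}\,e^{\varepsilon|B\cap S|},&i\notin S.\end{cases} \tag{5}$$
The last factors cancel in the product over users, because each edge leaving $S$ is seen from both ends. Their purpose is to reduce the noise.

> **Algorithm 1: $\mathbf{Ratio_r}$**
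>
> *First round*
> 1. The collector publishes independent uniform samples $z\in\Omega_2$ and $S\subseteq V$.
> 2. User $i$ sends $\tilde d_i=\max\{d_i+L_i,0\}$, where $L_i$ is discrete Laplace noise with $a=e^{-\varepsilon_0}$. She also sends $O_i=\mathcal R_{f_i}(N_i)$ and two independent copies $u_i,u_i'$ of $d_i+\mathrm{Lap}(1/\varepsilon_0)$.
>
> *Second round*
>
> 3. The collector publishes $u_1,\dots,u_n$. Write $j\prec i$ if $(|u_j|,j)$ precedes $(|u_i|,i)$ lexicographically.
> 4. User $i$ sends $T_i=\sum_{j\in N_i,\,j\prec i}u_j+\mathrm{Lap}(|u_i|/\varepsilon_0)$.
>
> *Output*
>
> 5. $\hat X=2\big(\sum_iu_i'\big)\big(\sum_iu_iT_i\big)-\big(\sum_i(u_i^2-2/\varepsilon_0^2)\big)\big(\sum_i(u_i'^2-2/\varepsilon_0^2)\big)$.
> 6. $\hat I_j=(\mathcal U^{\otimes n}I_j)(\tilde d_1,\dots,\tilde d_n)$ for $j=1,3$, and $\hat I_2=\nu(\Omega_2)\,2^n\prod_iO_i$.
> 7. Return $\hat r=\hat X\,(\hat I_1+\hat I_2+\hat I_3)$.

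**Theorem 4.3.** *$\mathbf{Ratio_r}$ provides $\varepsilon$-edge LDP.*

*Proof.* Each of $\tilde d_i,u_i,u_i'$ costs $\varepsilon_0$. So does $T_i$, whose sum has sensitivity at most $|u_i|$ given the published values.

The function $\ln\bar f$ has sensitivity at most $\varepsilon_1$, so releasing $Y$ would cost $\varepsilon_1/(1-\gamma)\le(1-5\gamma)\varepsilon$. Given $Y$, the first term of $\mathcal R_f$ lies in $[0,2e^{Y/2}]$ for every list, because $f^2\le\bar f$. Thus $O_i$ costs a further $\varepsilon_0$. By composition, the total is at most $\varepsilon$. ∎

**Theorem 4.4.** *$\mathbf{Ratio_r}$ is unbiased on every admissible network.*

**Theorem 4.5.** *There is $C=C(K,\gamma)$ such that, if $\varepsilon D\ge C$, then on every network with $d_{\max}\le D\le K\iota$, $\mathbf{Ratio_r}$ satisfies*
$$\mathrm{MSE}(G)\le\frac{C}{\varepsilon^2D^2n}+\exp\Big(n\big[2\ell-(1-7\gamma)\varepsilon\iota+C\big]\Big).$$

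Each user sends five numbers. She can find $\bar f_i$ by searching over the $O(n^2)$ values of $(|B\cap S|,|B\setminus S|)$. Since $I_1$ and $I_3$ depend only on $(p_1,p_2,p_3)$, dynamic programming reduces the $3^n$ terms in line 6 to a number of integrals polynomial in $n$ and $\max_i\tilde d_i$. We assume exact real arithmetic.

### 4.4 The Threshold

**Theorem 4.6.** *Fix $K\ge1$ and $\eta\in(0,1)$. Let $\varepsilon\le\varepsilon_*(K,\eta)$, $D\ge1$ and $n\ge n_0(K,\eta,\varepsilon,D)$. Let $G$ satisfy $d_{\max}\le D\le K\iota$, and write $\varepsilon\iota=\alpha\ln(1/\varepsilon)$. Run $\mathbf{Ratio_r}$ with $\gamma=\eta/30$.*

*(a) If $\alpha\le2-\eta$, every unbiased $\varepsilon$-edge LDP protocol has MSE at least $\varepsilon^{-(2-\alpha-\eta/2)n}$ on some relabelling of $G$.*

*(b) If $\eta\le\alpha\le2$, $\mathbf{Ratio_r}$ has MSE at most $\varepsilon^{-(2-\alpha+\eta)n}$ on every relabelling.*

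*(c) If $\alpha\ge2+\eta$, $\mathbf{Ratio_r}$ has MSE $O_{K,\eta}\big(1/(\varepsilon^2D^2n)\big)$ on every relabelling.*

*Proof.* In (a) we have $\varepsilon^2D\le2K\varepsilon\ell$. Hence $C\sqrt\ell+4\varepsilon^2D\le\eta\ell/4$ for small $\varepsilon$, and Theorem 4.2 applies.

In (b) and (c) we have $\varepsilon D\ge\varepsilon\iota\ge\eta\ell$. Choose $\varepsilon_*$ so that the constant of Theorem 4.5 is at most $\eta\ell/4$. Then (b) follows from $7\gamma\alpha<\eta/2$. In (c), $(1-7\gamma)\alpha\ge2+0.3\eta$, so the second term of Theorem 4.5 decays exponentially in $n$. ∎

The order in (c) cannot be improved in general, as shown at the end of Supplement A.

## 5 Numerical Evaluation

Theorem 4.1(a) has no hidden constants and uses only $n$ and $M$. Table 2 evaluates it on four datasets from [2], with the DDP parameter set to twice the edge LDP budget. These entries are values of the bound and involve no simulation.

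**Table 2: Lower bounds for every unbiased protocol.**

| Dataset | $n$ | $M$ | Edge LDP budget | MSE exceeds |
|---|---|---|---|---|
| Deezer | 28281 | 92752 | 0.1 | $10^{11000}$ |
| GitHub | 37700 | 289003 | 0.1 | $10^{1500}$ |
| BA ($m=10$) | 10000 | 99900 | 0.05 | $10^{5000}$ |
| Facebook | 4039 | 88234 | 0.05 | $10^{200}$ |

At these budgets, any useful estimator of $r$ must accept some bias. At budgets near 1, the bound gives no useful information about these datasets.

## 6 Discussion

The constant 2 is sharp in the limit $n\to\infty$ followed by $\varepsilon\to0$, and we do not locate an exact threshold at a fixed budget. The upper bound also assumes $d_{\max}=O(\iota)$. It would be interesting to find the threshold for heavy-tailed degrees.

Pure privacy is essential to the lower bounds. Suppose a public coin tells all users, with probability $\delta$, to reveal their lists. Output $r/\delta$ in that case and 0 otherwise. This is unbiased, has MSE at most $1/\delta$, and has a $(0,\delta)$-private transcript, as in the name-and-shame construction of [13]. Our results also do not cover the shuffle model.

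## 7 Conclusion

The assortativity coefficient can be estimated without bias under edge LDP. For small $\varepsilon$ and $d_{\max}=O(\iota)$, the cost is decided by comparing $\varepsilon\iota$ with $2\ln(1/\varepsilon)$. Above this value, two rounds give MSE $O(1/n)$. Below it, the MSE is exponential in $n$ regardless of interaction.

## Supplementary Material

### A. Proof of Theorem 4.1

The following lemma rests on the simulation of private protocols by randomized response, due to Kairouz, Oh and Viswanath [16]. We include the argument.

**Lemma A.1.** *Let $(\mathbb P_x)_{x\in\{0,1\}^m}$ be probability laws with $d\mathbb P_x/d\mathbb P_0=\prod_j\rho_j^{x_j}$, where $e^{-\varepsilon}\le\rho_j\le e^\varepsilon$. If $\mathbb E_x\hat f=\sum_{J}\beta_J\prod_{j\in J}x_j$ for all $x$, then*
$$\mathrm{Var}_0\hat f\ge\sum_{J\ne\emptyset}\sigma_\varepsilon^{2|J|}\beta_J^2.$$

*Proof.* Let $R(y|x)$ be randomized response with flip probability $p=1/(e^\varepsilon+1)$. The vectors $(R(y|0),R(y|1))$ for $y=0,1$ have slopes $e^{-\varepsilon}$ and $e^{\varepsilon}$. So $(1,\rho_j)$ is a combination of them with coefficients $h_j(0),h_j(1)\ge0$.

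Define measures $\mathbb K_y=\prod_jh_j(y_j)\,\mathbb P_0$. Then $\mathbb P_x=\sum_yR^{\otimes m}(y|x)\,\mathbb K_y$. Since $R^{\otimes m}$ is invertible, each $\mathbb K_y$ has mass 1, and $\int\hat f\,d\mathbb K_y$ equals the unique unbiased estimator based on $y$, namely
$$\sum_J\beta_J\prod_{j\in J}\frac{y_j-p}{1-2p}.$$
At $x=0$ the factors are independent, with mean 0 and variance $\sigma_\varepsilon^2$. The law of total variance gives the claim. ∎

*Proof of the theorem.* Fix $b$ disjoint four-node paths and $m$ further disjoint pairs of nodes. Let $G_x$ contain the paths, and contain pair $j$ as an edge when $x_j=1$. With $s=\sum_jx_j$,
$$p_1=6b+2s,\quad p_2=10b+2s,\quad p_3=18b+2s,\quad Z=8b+s.$$
Hence $Q=8b(b+s)$ and
$$r(G_x)=\frac12-\frac b{b+s}.$$
Taking finite differences at $s=0$ gives $|\beta_J|=\binom{b+|J|}{b}^{-1}$ for $J\neq\emptyset$.

Each user's view depends on at most one bit of $x$. The transcript density therefore has the product form of Lemma A.1, and DDP bounds each $\rho_j$.

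For (b), take $m=b$, keep only the term with $|J|=b$, and use $\binom{2b}b\le4^b$.

For (a), take $b=1$. Then $\mathrm{Var}_{G_0}\hat r\ge((1+\sigma_\varepsilon^2)^m-1)/(m+1)^2$. The networks $G$ and $G_0$ differ in at most $M+3$ edges, so
$$\mathrm{MSE}(G)\ge e^{-\varepsilon(M+3)}\,\mathbb E_{G_0}(\hat r-r(G))^2\ge e^{-\varepsilon(M+3)}\,\mathrm{Var}_{G_0}\hat r.\qquad∎$$

*Tightness of Theorem 4.6(c).* Let $G$ be the disjoint union of a $d$-regular and a $2d$-regular graph on $n/2$ nodes each, so that $r=1$. By (1), $1-r=(p_1/Q)\sum_{ij\in E}(d_i-d_j)^2$, and $Q/p_1\le p_3$. Adding one edge between the halves thus lowers $r$ by at least $1/(27nd)$. Apply Lemma A.1, with parameter $2\varepsilon$, to a perfect matching between the halves. The singleton terms give $\mathrm{MSE}(G)=\Omega(1/(\varepsilon^2d^2n))$ for every unbiased $\varepsilon$-edge LDP protocol with $\varepsilon\le1$.

### B. Proof of Theorem 4.2

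We first show that an unbiased estimator is huge near a regular network.

**Lemma B.1.** *Let $\varepsilon\le1/10$. Let $k$ be an integer and $S\subseteq V$, with $k|S|\ge n/\varepsilon$. Suppose $H$ has all its edges inside $S$, has maximum degree at most $k$, and satisfies $\sum_{i\in S}(k-d_i^H)\le2k^2$. For $n\ge n_0(\varepsilon,k)$, every unbiased $\varepsilon$-edge LDP protocol has*
$$\mathbb E_H|\hat r|\ge\exp(n\ell-Cn\sqrt\ell),$$
*where $C$ is absolute.*

*Proof.* Let $t=\lceil\sqrt\ell\rceil$. Then $2\le t\le1/(4\varepsilon)$ and $k\ge1/\varepsilon$.

**Step 1: removing the numerator.** Delete all edges at nodes $1,\dots,6$. Form $H^+$ by adding the edges $12,23,34,56$, and form $H^-$ by adding $12,25,34,36$. The two networks have the same degrees, and each differs from $H$ in at most $6k+4$ edges. The six nodes contribute 9 to $Z$ in $H^+$ and 8 in $H^-$.

Group the nodes of degree 0 or $k$ in $H^\pm$ into ordered blocks of size $t$, leaving fewer than $t$ of them over. The *type* of a block consists of its degrees and its induced graph. Discard at most one block of each type, so that every type occurs an even number of times. Let $m$ blocks remain. The number of nodes outside them is bounded in terms of $\varepsilon$ and $k$.

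Let $F$ range over sets of node pairs, each pair lying within a block. Let $H_F^\pm$ be $H^\pm$ with the pairs in $F$ toggled. Write $d_i(F)$, $p_1(F)$ and $Q(F)$ for the quantities common to both signs. Both networks contain degrees 1 and 2, so they are admissible. By (1),
$$\Sigma:=\sum_F\frac{(-1)^{|F|}}{Q(F)}=\sum_F(-1)^{|F|}\,\frac{r(H_F^+)-r(H_F^-)}{2p_1(F)}. \tag{B.1}$$

**Step 2: a lower bound on $\Sigma$.** By (2),
$$\Sigma=\int\prod_{i\text{ in no block}}\phi_z(d_i(\emptyset))\prod_{\text{blocks }W}h_W(z)\,\nu(dz),$$
where
$$h_W(z)=\sum_{F\subseteq\binom W2}(-1)^{|F|}\prod_{i\in W}\phi_z(d_i(F)).$$
Each $h_W$ is real and depends only on the type of $W$. Since types occur in pairs, the integrand is nonnegative.

We may therefore restrict to the region $t+1\le|z_1|\le t+2$, $|z_0+kz_1|^2\le1/(nk)$, which has measure $(2t+3)/(nk)$. On this region $\psi_z(0)=0$ and $\psi_z(k)\le1/n$, while $\psi_z(y)\ge t^2$ for every other integer $y\ge0$.

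If $F\subseteq\binom W2$ preserves all degrees, it adds as many edges as it removes, so its term is positive. Otherwise some degree changes by an amount between 1 and $t-1<k$, and leaves $\{0,k\}$. Thus, for $n\ge2t$,
$$h_W(z)\ge e^{-t/n}-2^{t^2/2}e^{-t^2}\ge\tfrac12.$$
On the same region, the factor from nodes outside the blocks is bounded below by a positive constant depending only on $\varepsilon$ and $k$. Hence $\Sigma\ge e^{-n}$ for large $n$.

**Step 3: an upper bound on $\Sigma$.** Fix a sign. Unbiasedness gives
$$\sum_F(-1)^{|F|}\frac{r(H_F^\pm)}{p_1(F)}=\mathbb E_{H^\pm}[\hat r\,w],\qquad w=\sum_F\frac{(-1)^{|F|}}{p_1(F)}\frac{\Lambda_{H_F^\pm}}{\Lambda_{H^\pm}}.$$
Using (3) and $1/p_1=\int_0^\infty e^{-sp_1}ds$, we obtain
$$w=\int_0^\infty e^{-sp_1(\emptyset)}\prod_W\Big[\sum_{F\subseteq\binom W2}(-1)^{|F|}\prod_{i\in W}g_i(F)\Big]ds,$$
where
$$g_i(F)=\frac{q_i(\tau,N_i(F))}{q_i(\tau,N_i(\emptyset))}\,e^{-s(d_i(F)-d_i(\emptyset))}.$$
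The factor $g_i$ depends only on the pairs of $F$ containing $i$, and $|\ln g_i|\le\theta:=(\varepsilon+s)t$.

Expand $\prod_{i\in W}(1+(g_i-1))$. A term that omits two nodes does not depend on the pair joining them, so its alternating sum vanishes. Put $v=e^\theta-1\le\theta e^\theta$. Each bracket then has absolute value at most
$$2^{\binom t2}(t+v)v^{t-1}\le2^{\binom t2}\,t\,\theta^{t-1}e^{t\theta}\le e^{t^2(1+s)}(\varepsilon+s)^{t-1}.$$

For large $n$ we have $p_1(\emptyset)\ge3n/(4\varepsilon)$. Also $mt^2\le nt\le n/(4\varepsilon)$ and $\varepsilon+s\le4\varepsilon e^{s/(4\varepsilon)}$. It follows that
$$|w|\le e^{nt}(4\varepsilon)^{m(t-1)}\int_0^\infty e^{-ns/(4\varepsilon)}ds\le e^{nt}(4\varepsilon)^{m(t-1)}.$$
Combining this with (B.1), Step 2 and (3) gives
$$e^{-n}\le e^{nt}(4\varepsilon)^{m(t-1)}\,e^{2\varepsilon(6k+4)}\,\mathbb E_H|\hat r|.$$
Finally, $m(t-1)\ell\ge(n-O_{\varepsilon,k}(1))(\ell-\sqrt\ell)$, which proves the lemma. ∎

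*Proof of the theorem.* We compare a random relabelling of $G$ with a random nearly regular network. A related comparison of individual views with those in a random regular graph is used for node privacy in [17].

**Choice of $S$ and $k$.** Take a minimizer in Definition 3.1. We may assume that $k\le D$ is an integer, since a median of the numbers $|N_i\cap S|$, $i\in S$, is optimal. If $|S|$ is odd, remove one node, which raises the cost $\Gamma=\sum_ic_i(N_i;S,k)$ by at most $3D$.

If now $k|S|<n/\varepsilon$, then $2M\le\Gamma+n/\varepsilon$. In that case replace $S$ by an even set of size at least $n-1$, and replace $k$ by $\lceil2/\varepsilon\rceil$. The new cost is at most $2M+kn$. In all cases $|S|$ is even, and
$$k|S|\ge n/\varepsilon,\qquad k\le D+3/\varepsilon,\qquad \Gamma\le n\iota+3D+4n/\varepsilon. \tag{B.2}$$

Let $H$ be the simple graph formed by the union of $k$ independent uniform perfect matchings of $S$. Two matchings agree at a given node with probability $1/(|S|-1)$, so $\mathbb E\sum_{i\in S}(k-d_i^H)\le k^2$. Thus Lemma B.1 applies to $H$ with probability at least $1/2$.

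Let $G'$ be $G$ relabelled by a uniform permutation of $S$. Fix a transcript $\tau$. In the next two steps, expectations are over $G'$ and $H$ only.

**Comparing log-densities.** Let $i\in S$. In $G'$, node $i$ takes the place of a uniform node $j\in S$. Given $j$, its neighbors in $S$ form a uniform subset of $S\setminus\{i\}$ of size $|N_j\cap S|$. Its list in $H$ is also uniform given its size.

Couple these two sets as initial segments of one random ordering. The full lists then differ in at most $c_j(N_j;S,k)+k-d_i^H$ entries. For $i\notin S$, they differ in $d_i$ entries. By (3), $\ln\Lambda$ is a sum over users, so a separate coupling for each user suffices:
$$\mathbb E\ln\Lambda_{G'}(\tau)\ge\mathbb E\ln\Lambda_H(\tau)-\varepsilon(\Gamma+k^2). \tag{B.3}$$

**Concentration.** Reveal the matchings pair by pair, in at most $kn/2$ steps, each time choosing the partner of the least unmatched node. Two choices of partner can be coupled by a transposition so that the final graphs differ in at most four edges. Each Doob martingale increment of $\ln\Lambda_H(\tau)$ therefore lies, conditionally, in an interval of length $8\varepsilon$. Hoeffding's lemma gives
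$$\mathbb E\Lambda_H(\tau)\le\exp\big(\mathbb E\ln\Lambda_H(\tau)+4\varepsilon^2kn\big). \tag{B.4}$$

By Jensen's inequality, (B.3) and (B.4),
$$\mathbb E\Lambda_{G'}(\tau)\ge e^{-\varepsilon(\Gamma+k^2)-4\varepsilon^2kn}\,\mathbb E\Lambda_H(\tau).$$
Multiply by $\hat r(\tau)^2$ and integrate over $\tau$. Since $|r|\le1$, Lemma B.1 yields
$$1+\mathbb E\,\mathrm{MSE}(G')\ge\tfrac12\exp\big(2n\ell-2Cn\sqrt\ell-\varepsilon(\Gamma+k^2)-4\varepsilon^2kn\big).$$
Substituting (B.2) and enlarging $C$ completes the proof. ∎

### C. Proof of Theorem 4.4

Every edge is counted at exactly one endpoint in line 4. So $\hat Z=\sum_iu_iT_i$ equals $\sum_{ij\in E}u_iu_j$ plus conditionally centered noise, and $\mathbb E\hat Z=Z$. Each product in line 5 has independent unbiased factors. Hence $\mathbb E\hat X=X$.

Applying Lemma 3.3 in each coordinate gives $\mathbb E\hat I_j=I_j$ for $j=1,3$.

By (4), $\mathbb E[\prod_iO_i\mid z,S]=\prod_if_i(N_i)$. This vanishes unless $S=\{i:d_i>\mu/2\}$, which has probability $2^{-n}$ given $z$. For that $S$, the product equals $\prod_i\phi_z(d_i)$, because $\sum_{i\in S}|N_i\setminus S|=\sum_{i\notin S}|N_i\cap S|$. Averaging over $z$ gives $\mathbb E\hat I_2=I_2$. These expectations exist by (4), since $f_i\le e^{\varepsilon n}$.

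Finally, $\hat X$ is independent of $(\hat I_1,\hat I_2,\hat I_3)$, so $\mathbb E\hat r=X/Q$. ∎

### D. Proof of Theorem 4.5

Constants may depend on $K$ and $\gamma$. By hypothesis we may take $\varepsilon_0D$ larger than any such constant. In particular, $1/\varepsilon_0\le D\le n$. Put $\xi=1/(\varepsilon D\sqrt n)\le1$, and write sd for standard deviation.

**Step 1: the shape of $\psi_z$.** Let $w(y)=z_0+z_1y$ and $\delta(y)=\min\{y,|y-\mu|\}$. For $y\in[0,4D]$, minimality of $\mu$ gives $|z_1||y-\mu|\le2|w(y)|$. Since $|z_0|\le|w(y)|+4D|z_1|$, we also have $|z_0||y-\mu|\le12D|w(y)|$. Thus $\lambda(y-\mu)^2\le148D^2|w(y)|^2$, and
$$\psi_z(y)\ge\frac{\lambda\,\delta(y)^3}{150D^2}\qquad(0\le y\le4D). \tag{D.1}$$
By Lemma 3.2, the average of $\delta(d_i)$ is at least $\iota/3\ge D/(3K)$. Convexity gives
$$\sum_i\psi_z(d_i)\ge\kappa\,nD\lambda,\qquad \kappa=1/(4050K^3). \tag{D.2}$$
Since $\nu\{\lambda\le s\}=s^2/(2D^2)$, every $h\ge0$ satisfies
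$$\int h(\lambda(z))\,\nu(dz)=D^{-2}\int_0^\infty h(s)\,s\,ds. \tag{D.3}$$
In particular, (2) gives $1/Q\le1/(\kappa^2n^2D^4)$.

**Step 2: the region $\Omega_1$.** Let $x=\lambda/\varepsilon_0\le A/\gamma$. Consider one user with degree $d\le D$, noise $L$ and report $\tilde d$. Put
$$\zeta=1+\varepsilon_0|L|,\qquad \mathcal I=\{y\ge0:|y-d|\le\zeta/\varepsilon_0\}\subseteq[0,2\zeta D].$$
The interval $\mathcal I$ contains $d$ and all points used by $\mathcal U$ at $\tilde d$. Since $\Pr(\varepsilon_0|L|\ge s)\le2e^{-s}$, we have $\mathbb E\,\zeta^8e^{\zeta/2}\le C$.

On $[0,2\zeta D]$ we have $|w|\le3\zeta\sqrt\lambda$, and $|z_1|\le\sqrt\lambda/D$. Therefore
$$|\psi_z'|\le21\zeta^2\lambda,\qquad |\psi_z''|\le16\zeta\lambda/D\le16\zeta\lambda\varepsilon_0.$$
The first and second differences in $\mathcal U$ have coefficients at most $1/\varepsilon_0$ and $1/\varepsilon_0^2$. The mean value theorem now gives
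$$|\mathcal U\phi_z(\tilde d)-\phi_z(d)|\le C(x+x^2)\,\zeta^4\max_{\mathcal I}\phi_z. \tag{D.4}$$

For all $y\ge0$ we have $\psi_z(d)-\psi_z(y)\le21\lambda|y-d|$. For $y\le2D$, this is the derivative bound with $\zeta=1$. For $y>2D$, it follows from $\psi_z(d)\le4\lambda D$. Hence, if $x\le x_0:=1/100$, then
$$\max_{\mathcal I}\phi_z\le e^{\zeta/4}\phi_z(d). \tag{D.5}$$

Let $\Phi_z=\prod_i\mathcal U\phi_z(\tilde d_i)$. We distinguish two cases.

- If $x\le x_0$, then (D.4) and (D.5) bound the variance of factor $i$ by $Cx^2\phi_z(d_i)^2$. By independence and (D.2),
$$\mathrm{Var}\,\Phi_z\le\big((1+Cx^2)^n-1\big)e^{-2\kappa nD\lambda}\le Cnx^2e^{-\kappa nD\lambda}.$$
The last step uses $Cx^2\le\kappa\varepsilon_0Dx=\kappa D\lambda$.

- If $x_0<x\le A/\gamma$, put $z'=z\sqrt{x_0/x}$, so that $\phi_z\le\phi_{z'}$. By (D.4), and (D.5) applied to $z'$, factor $i$ has second moment at most $C\phi_{z'}(d_i)^2$. Thus
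$$\mathrm{Var}\,\Phi_z\le C^ne^{-2\kappa nD\varepsilon_0x_0}\le e^{-\kappa nD\varepsilon_0x_0}.$$

In both cases $\mathrm{Var}\,\Phi_z\le Cnx^2e^{-\kappa'nD\lambda}$, where $\kappa'=\kappa x_0\gamma/A$. Since $\hat I_1=\int_{\Omega_1}\Phi_z\,d\nu$, Minkowski's inequality and (D.3) give
$$\mathrm{sd}(\hat I_1)\le\frac{C\sqrt n}{\varepsilon_0D^2}\int_0^\infty s^2e^{-\kappa'nDs/2}ds\le\frac{C\xi}{n^2D^4}. \tag{D.6}$$

**Step 3: the region $\Omega_2$.** Fix $z\in\Omega_2$ and $S$, and abbreviate $c_i(B)=c_i(B;S,\mu)$. By (D.1), $2\psi_z(y)\ge3\varepsilon\delta(y)$ whenever $y\le4D$ and $\delta(y)\ge15D/\sqrt A=\gamma D/(3K)$. Hence
$$2\psi_z(y)\ge3\varepsilon\delta(y)-\gamma\varepsilon\iota\qquad(0\le y\le4D).$$

Suppose $y=|B|\le4D$ and $f_i(B)\ne0$. If $i\notin S$, then $\delta(y)=y=c_i(B)$. If $i\in S$, then $\delta(y)=|y-\mu|$ and $c_i(B)\le\delta(y)+2|B\setminus S|$. In either case, (5) gives
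$$f_i(B)^2\le\exp\big(\gamma\varepsilon\iota-\varepsilon c_i(B)\big).$$
If instead $|B|>4D$, then $f_i(B)\le1$ and $|N_i\triangle B|>3D$. Since $c_i$ is 1-Lipschitz, we conclude that
$$\bar f_i(N_i)\le\exp\big(\gamma\varepsilon\iota-\varepsilon_1\min\{c_i(N_i),3D\}\big).$$

If $\mu\le2D$, every minimum equals $c_i(N_i)$. If $\mu>2D$, every minimum is at least $d_i$. In both cases the minima sum to at least $n\iota$. By (4) and $\nu(\Omega_2)\le(A+n^9)^2$,
$$\mathbb E\hat I_2^2\le(A+n^9)^4\Big(\frac{40}{\gamma^3\varepsilon^2}\Big)^ne^{-(1-7\gamma)\varepsilon\iota n}. \tag{D.7}$$

**Step 4: the region $\Omega_3$.** Wherever $I_3\ne0$, we have $\det\mathbf P\ge1$ and $\operatorname{tr}\mathbf P\le2n^4$. Hence $z^*\mathbf Pz\ge|z|^2/(2n^4)\ge\lambda/(2n^6)$. By (D.3), $\sup I_3\le6n^{15}e^{-n^3/2}$.

The operator $\mathcal U$ increases the supremum norm by a factor of at most $1+4/\varepsilon_0^2\le5n^2$. Therefore
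$$|\hat I_3|\le(5n^2)^n\,6n^{15}e^{-n^3/2}\le Cn^{-8}\le\frac{C\xi}{n^2D^4}. \tag{D.8}$$

**Step 5: the numerator.** Direct calculation gives
$$\mathrm{Var}\sum_iu_i'=\frac{2n}{\varepsilon_0^2},\qquad \mathrm{Var}\sum_iu_i^2=\sum_i\Big(\frac{8d_i^2}{\varepsilon_0^2}+\frac{20}{\varepsilon_0^4}\Big),$$
$$\mathrm{Var}\,\hat Z=\frac2{\varepsilon_0^2}\sum_i\Big(\sum_{j\in N_i}d_j\Big)^2+\frac{4M}{\varepsilon_0^4}+\frac2{\varepsilon_0^2}\sum_i\mathbb Eu_i^4.$$
The estimates of $p_1$, $p_2$ and $Z$ thus have means at most $nD$, $nD^2$ and $nD^3$, and standard deviations at most $C\xi$ times these bounds. Each product in line 5 has independent factors. It follows that $\mathrm{sd}(\hat X)\le C\xi n^2D^4$ and $\mathbb E\hat X^2\le Cn^4D^8$.

Finally, independence together with (D.6) and (D.8) gives
$$\mathrm{MSE}(G)=\frac{\mathrm{Var}\,\hat X}{Q^2}+\mathbb E\hat X^2\cdot\mathrm{Var}(\hat I_1+\hat I_2+\hat I_3)\le C\xi^2+Cn^{12}\,\mathbb E\hat I_2^2.$$
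Substituting (D.7) and absorbing the polynomial factors into $e^{Cn}$ proves the theorem. ∎
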